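# RANDOM-BASIS PRECONDITIONERS: SOLVING TOTALLY UNIMODULAR SYSTEMS IN AN ALMOST-LINEAR NUMBER OF ARITHMETIC OPERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper extends almost-linear-time solvers beyond diagonally-dominant matrices. Let $K=W_1+AW_2A^T$, where $W_1$ and $W_2$ are nonnegative diagonal matrices and $A$ is totally unimodular, with $z$ nonzeros and a total of $m$ rows and columns. We give a randomized algorithm that solves a consistent system $Kx=b$ to relative accuracy $\epsilon$ in $(z+m)m^{o(1)}\log(1/\epsilon)$ exact arithmetic operations. The bound includes the construction of the preconditioner and depends neither on the weights nor on the condition number.

The same bound holds when $A$ has at most two nonzeros per column, of arbitrary magnitudes. It also holds when, for a fixed $t$, the matroid of $[I\;A]$ or its dual has neither a $t$-point line nor the graphic matroid of a $t$-vertex clique as a minor.

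The algorithm accesses $A$ only through $m^{o(1)}$ products with $A$ and $A^T$, and it never constructs a graph or a matroid decomposition. For the same matrices, it also computes ranks, maximum-weight bases, and random bases in an almost-linear number of operations.

## 1. Introduction

This paper studies preconditioners for matrices $K=UWU^T$, where $W$ is a diagonal matrix of weights. Vaidya [26] proposed to choose a basis among the columns of $U$, to augment it with a few more columns, and to drop the rest. When $U$ is the incidence matrix of a graph, the basis is a spanning tree. Boman, Chen, Hendrickson, and Toledo [8] showed that the method works for a second matroid, the one generated by the edge vectors of a signed graph. They obtained an $O(n^{1.75})$ solver for $n$-by-$n$ diagonally-dominant matrices with a bounded number of nonzeros per row. Their analysis raises the question of which property of the matroid makes the method efficient.

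Later research improved the running time much more than it enlarged the class of matroids. Spielman and Teng [23] reached nearly-linear time for diagonally-dominant matrices, and Jambulapati and Sidford [17] reduced the overhead to a power of $\log\log n$. Matrices $U$ with two nonzeros per column can be handled by diagonal scaling, at a cost that grows with the logarithm of a condition number [1, 12]. Kyng and Zhang [18] showed that several slightly larger classes are as hard as general linear systems.

Totally unimodular matrices, whose subdeterminants are all $0$ or $\pm1$, are the classical generalization of incidence matrices. They decompose into graphic, cographic, and constant-size pieces [21], but the standard algorithm for finding the decomposition takes cubic time [25]. Conjugate gradients in exact arithmetic takes quadratic time on a sparse input. We know of no published subquadratic bound for sparse totally unimodular matrices with arbitrary weights.

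We prove an almost-linear bound, in exact arithmetic and with high probability, for $U=[I\;A]$ whenever $A$ has a property that we call *leanness*. Roughly, it says that a submatrix has low rank if a few columns tell its rows apart and a few rows tell its columns apart. Three classes are lean: totally unimodular matrices, matrices with at most two nonzeros per column, and matrices whose matroid or dual matroid excludes both a fixed line and a fixed clique.

The proof has two parts. First, a lean matrix can be learned from a few matrix-vector products and stored as a short formula in sparse matrices, even if it is dense. Leanness survives pivoting, so Gaussian elimination can be carried out on these formulas. Second, fast elimination suffices to run Vaidya's method recursively. Augmenting a random basis with about $m/k$ columns gives condition number $O(k^2)$. Sampling the rows of the added columns then leaves a problem of size about $m/k$. The $k$ iterations and the $k$-fold reduction in size cancel, so no low-stretch basis is needed.

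Several ingredients come from earlier work. Storing differences of similar rows is a known way to accelerate matrix-vector products [2, 7]. Davies et al. [13] used matroid growth rates to find similar vectors in a representation. Recompressing after each block pivot is the pattern of superfast Toeplitz solvers [6, 20]. Jambulapati and Sidford [17] proved that augmented bases with condition number $O(k^2)$ exist for arbitrary vectors. Dereziński and Sidford [14] alternate between a matrix and its transpose in a recursive solver for dense systems. Our sampling routines adapt those of [3, 4, 9, 10]. The main new steps are the leanness of totally unimodular matrices and the elimination algorithm that exploits it.

The paper is organized as follows. Section 2 collects definitions and known results. Section 3 defines leanness and proves it for the three classes. Section 4 presents the elimination algorithm. Section 5 bounds the singular values associated with a random basis and shows how to choose the augmenting columns. Section 6 constructs the preconditioner, and Section 7 shows how to draw the basis. Section 8 bounds the total work and states the main theorem. Section 9 lists what remains open.

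## 2. Background

This section fixes the model of computation and states the tools that we need.

All matrices are real. We count exact arithmetic operations, comparisons, square roots, and draws of uniform or Gaussian random numbers at unit cost. The *size* of a matrix is its number of rows plus its number of columns. A *product* with $A$ is a multiplication of a vector by $A$ or by $A^T$.

Throughout, $m$ is the size of the input, which we may assume is large, and
$$L=\lceil\log m\rceil,\qquad k=\left\lceil \exp\sqrt{L\log L}\,\right\rceil .$$
Thus $k$ exceeds every fixed power of $L$, and $k^{O(1)}=m^{o(1)}$. These parameters do not change in recursive calls. *With high probability* (w.h.p.) means with probability at least $1-m^{-c}$, where the constant $c$ can be made as large as we wish. We analyze each routine assuming that its subroutines are correct, and we add up the errors at the end.

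**Lemma 2.1.** *Suppose that a recursive routine spends at most $s\tau$ operations on an input of size $s\le m$, apart from its recursive calls. Suppose that for a constant $a$, these calls have sizes at most $L^as/k$ and total size at most $L^as$. Then the total work is $s\tau k^{O(1)}$.*

*Proof.* The depth of the recursion is $O(\sqrt{L/\log L})$. The total size grows by a factor of at most $L^a$ per level, and $L^{O(\sqrt{L/\log L})}=k^{O(1)}$. □

Let $A$ be a matrix and let $U=[I\;A]$. We identify the rows of $A$ with the columns of $I$, so the set $E$ of columns of $U$ consists of the rows and the columns of $A$. The *matroid of $A$* is the matroid of the columns of $U$. The matroid of $A^T$ is its dual.

**Definition 2.2.** The *tableau* of a basis $B\subseteq E$ is $A_B=U_B^{-1}U_{E\setminus B}$. A *minor* of $A$ is a submatrix of a tableau, with its rows and columns scaled by nonzero numbers. A *block* is a nonsingular square submatrix. It is *maximal* if its order equals the rank.

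Exchanging the rows of a block $P$ for its columns gives a new basis. The tableau changes by the *pivot*
$$\begin{pmatrix}P&Q\\ S&T\end{pmatrix}\longmapsto\begin{pmatrix}P^{-1}&P^{-1}Q\\ -SP^{-1}&T-SP^{-1}Q\end{pmatrix}.\tag{2.1}$$
A product with the new tableau costs two products with the old one and one with $P^{-1}$. By (2.1), a minor of a minor is a minor, and the minors of $A^T$ are the transposes of the minors of $A$. Deleting a column of a tableau deletes that element from the matroid, and deleting a row contracts it.

We write $K(A)=I+AA^T$. An *approximate inverse for $A$* is a symmetric linear operator $X$ with $\frac12K(A)^{-1}\preceq X\preceq 2K(A)^{-1}$.

**Lemma 2.3.** *(Chebyshev iteration [5].) Let $K$ be positive definite and let $\alpha K^{-1}\preceq X\preceq\beta K^{-1}$ for known $\alpha,\beta>0$. Using $O(\sqrt{\beta/\alpha}\log(2/\epsilon))$ applications of $K$ and $X$, we can apply a symmetric operator that lies between $(1-\epsilon)K^{-1}$ and $(1+\epsilon)K^{-1}$.*

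The *leverage* of a column $a_j$ of $A$ is $\ell_j=a_j^TK(A)^{-1}a_j$. The leverages sum to
$$d(A)=\sum_i\frac{\sigma_i^2}{1+\sigma_i^2}\le\operatorname{rank}A,$$
where the $\sigma_i$ are the singular values. Let $\theta$ be a sufficiently large constant multiple of $L$. We call probabilities $p_j\ge\min(1,\theta\ell_j)$ *admissible*. A *sample* $\tilde A$ keeps each column $j$ independently with probability $p_j$ and scales it by $p_j^{-1/2}$.

**Lemma 2.4.** *(Leverage sampling [22, 24].) If the probabilities are admissible, then w.h.p. $\frac12K(A)\preceq K(\tilde A)\preceq2K(A)$.*

Let $H\subseteq\mathbb R^E$ be the row space of a matrix $U$ of full row rank. The *volume distribution* $\mu_H$ gives each basis $B$ a probability proportional to $\det(U_B)^2$. It depends only on $H$, so pivoting does not change it. For $U=[I\;A]$ we denote it by $\mu_A$. Conditioned on $Z\subseteq B$, the set $B\setminus Z$ has the volume distribution of the subspace of vectors in $H$ that vanish on $Z$.

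**Lemma 2.5.** *(Lyons [19].) If $H_1\subseteq H_2$, then $B_1\sim\mu_{H_1}$ and $B_2\sim\mu_{H_2}$ can be coupled so that $B_1\subseteq B_2$.*

**Lemma 2.6.** *(Cryan, Guo, and Mousa [11].) Let $\mu$ be a volume distribution on $n$-element sets and let $\nu$ be any distribution on its support. Deleting $j$ uniformly random elements from the set, under both distributions, multiplies the relative entropy of $\nu$ with respect to $\mu$ by at most $1-j/n$.*

Lemma 2.6 holds for all strongly log-concave distributions, which include the volume distributions.

## 3. The Combinatorial Structure of Tableaux

This section defines the property on which the algorithm relies and proves it for three classes of matrices.

Two vectors are *parallel* if each is a nonzero multiple of the other. In particular, two zero vectors are parallel. A set $J'$ of columns *separates* a set $R$ of rows if no two rows of $A[R,J']$ are parallel. Separation of columns by rows is defined in the same way.

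**Definition 3.1.** Let $D\ge1$. A matrix $A$ is *$D$-lean* if the following holds in every tableau $A_B$. Whenever the columns $J'$ separate the rows $R$ and the rows $J$ separate the columns $C$,
$$\operatorname{rank}A_B[R,C]\le D\,(|J|+|J'|+1).$$

Minors and transposes of $D$-lean matrices are $D$-lean. In our first two classes, one of the sets $R$ and $C$ is already small.

**Lemma 3.2.** *For every $t$ there is a $D$ with the following property. If the matroid of $A$, or its dual, has neither $U_{2,t}$ nor $M(K_t)$ as a minor, then $A$ is $D$-lean.*

*Proof.* Geelen and Whittle [16] proved that a simple matroid of rank $r$ with neither minor has at most $D(t)r$ elements. The columns of $A_B[J,C]$ are pairwise nonparallel elements of a minor of rank $|J|$. Hence $|C|\le D|J|+1$. For the dual, transpose $A$. □

Suppose that $A$ is an integer matrix whose subdeterminants are at most $\Delta$ in absolute value. Its matroid and the dual are representable modulo any prime $p>\Delta$, so both exclude $U_{2,p+2}$. For such matrices it suffices to exclude either $M(K_t)$ or $M^*(K_t)$.

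**Lemma 3.3.** *A matrix with at most two nonzeros per column is 4-lean.*

*Proof.* The null space of $U_{B\cup J'}$ has dimension $|J'|$. Up to sign, the rows of $A_B[B,J']$ are coordinate functionals on this space. Let $F$ be the set of coordinates that do not vanish on it identically. No row of $U$ has exactly one nonzero in $F$. Let $n_2$ rows have exactly two, and let $n_3$ rows have more. Then
$$|F|-n_2-n_3\le|J'|,\qquad 2n_2+3n_3\le2|F|,$$
so $|F|-n_2\le3|J'|$.

Each of the $n_2$ rows links two coordinates, and linked coordinates are parallel. A coordinate has at most two links, so the links divide $F$ into paths and cycles. There are $|F|-n_2$ paths. The coordinates of a cycle appear in no other row of $U$, so each cycle supports a null vector. Hence there are at most $|J'|$ cycles. It follows that $|R|\le4|J'|+1$. □

Totally unimodular matrices require the two-sided definition. In the matrix whose columns are all the intervals of a linear order, $j$ rows separate about $j^2/2$ columns. In the direct sum of this matrix and its transpose, both $R$ and $C$ can be quadratically large. Only the rank remains small.

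**Theorem 3.4.** *There is an absolute constant $D$ such that every totally unimodular matrix is $D$-lean.*

The proof uses Seymour's decomposition theorem [21], in the tree form of Dinitz and Kortsarz [15]. A 1-, 2-, or 3-sum glues two binary representations along the zero space, a point, or a triangle. In these terms the theorem reads as follows.

**Lemma 3.5.** *([15, 21].) For every regular matroid on a set $E$, there is a tree whose nodes $x$ carry families $F_x$ of vectors in a common space over $GF(2)$, such that:*

1. *Each $F_x$ is graphic, is cographic, or contains at most ten distinct nonzero vectors.*
2. *The set $E$ is partitioned into sets $E_x\subseteq F_x$, and these vectors represent the matroid.*
3. *For each edge $xy$, the spans of the families on its two sides meet in a space $G_{xy}$ of dimension at most 2. Every nonzero vector of $G_{xy}$ occurs in both $F_x$ and $F_y$.*

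Every tableau of a totally unimodular matrix is totally unimodular. Reducing it modulo 2 preserves the ranks of all submatrices. Moreover, two rows or columns of a submatrix are parallel if and only if they are equal modulo 2. For the rest of this section we therefore work over $GF(2)$, with a fixed tableau $A=A_B$, fixed sets $J,J',R,C$, and a tree as in Lemma 3.5.

Call the elements of $J\cup J'$ *terminals*, and let $h$ be their number. We may assume that $h\ge1$. Consider the smallest subtree that contains all the nodes holding terminals. A node of this subtree is a *key* if it holds a terminal or has degree at least 3 in the subtree. Cut every edge of the subtree that is incident to a key. The whole tree falls into *parts*. A part either contains one key, or contains no terminal and is incident to two cut edges.

We identify a part with the set $X$ of elements that it holds. Let $d_X$ be the number of terminals in $X$ plus the number of cut edges incident to the part. There are at most $2h$ keys and at most $4h$ cut edges, so
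$$\sum_Xd_X\le9h.\tag{3.1}$$

The spans of $X$ and $E\setminus X$ meet inside the sum of the spaces $G_{xy}$ of the incident cut edges. The dimension of this intersection equals the sum of the ranks of the two submatrices of $A$ that join $X$ to $E\setminus X$. Each terminal inside $X$ adds at most one to a rank. Therefore
$$\operatorname{rank}A[R\cap X,C\setminus X],\quad\operatorname{rank}A[R\cap X,J'],\quad\operatorname{rank}A[J,C\cap X]\ \le\ 2d_X.\tag{3.2}$$

Removing a key $x$ splits the tree into *branches*, one for each neighbor $y$. A branch is *hanging* if $xy$ was not cut. Hanging branches hold no terminals. We use the following consequence of property 3 repeatedly.

(∗) If a vector in the span of $F_x$ is expanded in the basis $B$, then the terms from branch $y$ sum to a vector of $G_{xy}$. If an element of branch $y$ is expanded in $B$, then the terms from outside that branch sum to a vector of $G_{xy}$.

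**Lemma 3.6.** *If the key $x$ of a part $X$ carries a family that is not graphic, then $|C\cap X|\le11d_X$.*

*Proof.* Let $V$ be the span of $B\setminus J$. Since $J$ separates $C$, the elements of $C$ are distinct modulo $V$. The basis elements of a hanging branch lie in $V$. By (∗), every element of $C\cap X$ is therefore congruent modulo $V$ to zero or to a member of $F_x$. This settles the case of ten vectors.

Suppose that $F_x$ is cographic. By (∗), the intersection of $V$ with the span of $F_x$ is spanned by members of $F_x$. Hence the image of $F_x$ modulo $V$ is a contraction of $F_x$, up to loops, and is cographic. A simple cographic matroid of rank $r$ has at most $3r$ elements. By (3.2), the image of $C\cap X$ has rank at most $2d_X$. Thus $|C\cap X|\le6d_X+1$. □

**Lemma 3.7.** *If the key $x$ of a part $X$ carries a graphic family, then $|R\cap X|\le25d_X$.*

*Proof.* View $F_x$ as the edge set of a graph. For each branch $y$, choose a basis of the intersection of $G_{xy}$ with the span of the elements of $B$ in that branch. We say that the branch *owns* these at most two edges. The owned edges and $B\cap E_x$ are independent, and by (∗) they span $F_x$. They form a spanning forest.

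Let $\Gamma\subseteq F_x$ consist of $J'\cap E_x$ and the nonzero vectors of $G_{xy}$ for all cut edges $xy$. Then $|\Gamma|\le3d_X$. The *pattern* of $b\in B\cap X$ is the list of its coefficients in the expansions of the members of $\Gamma$. By (∗), the pattern determines row $b$ of $A$ on the columns $J'$. It therefore suffices to count patterns.

Each member of $\Gamma$ expands in the forest as a path. Define the pattern of a forest edge by the paths that contain it. Cut the union of the paths at their endpoints and at its vertices of degree at least 3. This gives at most $4|\Gamma|$ segments, and the pattern is constant on each. Edges outside the union have pattern zero.

An element of $B\cap E_x$ is itself a forest edge. The pattern of a basis element in a hanging branch is a linear combination of the patterns of the edges that the branch owns. A new nonzero pattern can arise only if the branch owns two edges with distinct nonzero patterns, and then it is their sum. These two edges are sides of a triangle, so they share a vertex. Their patterns differ, so each of them ends a segment at that vertex. There are at most $8|\Gamma|$ segment ends, and different branches own different edges. Hence at most $4|\Gamma|$ branches contribute a new pattern.

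The number of patterns is thus at most $8|\Gamma|+1\le25d_X$. □

We can now prove Theorem 3.4.

*Proof.* A part without a key has $d_X=2$, so (3.2) gives $|R\cap X|\le2^4$. Together with the last two lemmas, this shows that $\min(|R\cap X|,|C\cap X|)\le25d_X$ for every part. By (3.1) and (3.2),
$$\operatorname{rank}A[R,C]\le\sum_X\bigl(\operatorname{rank}A[R\cap X,C\cap X]+\operatorname{rank}A[R\cap X,C\setminus X]\bigr)\le27\sum_Xd_X\le243h.\qquad\square$$

The decomposition is used only in this proof. The algorithms need to know only $D$.

## 4. An Efficient Algorithm for Pivoting

This section shows how to compute with the minors of a $D$-lean matrix without writing down their entries.

A *formula* is an expression built from explicit sparse matrices by sums and products. Its *length* is the total size and number of nonzeros of these matrices. The cost of a product with the matrix that a formula represents is proportional to its length.

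We define two mutually recursive routines. COMPRESS accesses a matrix through products and returns a formula for it. ELIMINATE receives a formula. It returns a maximal block and a formula for the tableau obtained by pivoting on that block. By (2.1), this tableau contains the inverse of the block. We begin with two auxiliary lemmas. The first is a standard form of sparse recovery.

**Lemma 4.1.** *Let $S$ have size $s$, and let $h\ge1$. With $O(hL)$ products and $O(shL^2)$ other operations, we can compute a set of columns of $S$ that w.h.p. includes every column with at most $h$ nonzeros. Each computed column has $O(hL)$ nonzeros.*

*Proof.* Choose a set $T$ that contains each row independently with probability $1/(2h)$, and choose Gaussian numbers $g_i$. Three products give the sums
$$\eta_a=\sum_{i\in T}i^ag_iS_{ij},\qquad a=0,1,2,$$
for all columns $j$. Almost surely, column $j$ has exactly one nonzero in $T$ if and only if $\eta_0\ne0$ and $\eta_0\eta_2=\eta_1^2$. In that case the sums reveal its position and value.

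A given nonzero of a column with at most $h$ nonzeros is revealed with probability at least $1/(4h)$. We repeat the experiment $O(hL)$ times. One more Gaussian product identifies the columns that have been recovered completely. □

The second lemma follows Clarkson's sampling method [9].

**Lemma 4.2.** *Suppose that $\operatorname{rank}A\le\rho$. W.h.p. we can find a maximal block of $A$, and a formula for its inverse, by compressing and eliminating $O(L^2)$ submatrices of size at most $10\rho$. The remaining work consists of $O(L^2)$ vector operations and products with $A$ or with the returned formulas.*

*Proof.* Assume first that $A$ has at most $5\rho$ rows. We maintain a block, which is initially empty. A column is *live* if it is outside the span of the block's columns. The live columns are the nonzero columns of the Schur complement, so one Gaussian product with the Schur complement identifies them.

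Draw $4\rho$ live columns independently and uniformly. Compress and eliminate the submatrix formed by them and by the block's columns. The result is the new block.

The probability that the $i$th draw enlarges the span is nonincreasing in $i$, and these probabilities sum to at most $\rho$. Hence the expected number of live columns drops by a factor of at least 4. W.h.p. none is left after $O(L)$ rounds.

For a general matrix, apply the same procedure to the rows. Each round needs a maximal block in a submatrix with at most $5\rho$ rows, which the first case provides. □

**Algorithm 1: COMPRESS.** Transpose the matrix if necessary, so that its number $r$ of rows is its smaller dimension. If $r\le Dk^2$, read it with $r$ products. Otherwise repeat the following round until every column is represented. In a round, $A$ denotes the submatrix of the $q$ columns that are not yet represented.

1. Put each row in $J$ with probability $1/(Dk)$. Put each column in $J'$ with probability $\min(1,r/(Dkq))$.
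2. Group the rows that are parallel on $J'$, and the columns that are parallel on $J$. Let $R$ and $C$ contain one representative of each group.
3. Record the multipliers in a matrix $P$ with one nonzero per row and a matrix $Q$ with one nonzero per column. Use the multiplier 1 in a group of zero vectors. Define
$$S_1=A-P\,A[R,\cdot],\qquad S_2=A[R,\cdot]-A[R,C]\,Q.$$
Apply Lemma 4.1 to $S_1$ and $S_2$ with a sufficiently large $h=O(DkL)$.
4. Apply Lemma 4.2 to $A[R,C]$ with a sufficiently large $\rho=O(r/k)$. Let $A[R_1,C_1]$ be the maximal block. Compress $A[R,C_1]$ and $A[R_1,C]$ recursively.
5. Represent the columns that were recovered in both $S_1$ and $S_2$ by the corresponding columns of
$$A=S_1+PS_2+P\,A[R,C_1]\,A[R_1,C_1]^{-1}A[R_1,C]\,Q.\tag{4.1}$$

**Algorithm 2: ELIMINATE.** If the size $s$ is at most $k^2$, read the matrix and use Gaussian elimination. Otherwise divide the columns into $k$ groups of at most $\lceil s/k\rceil$ columns, and process the groups in turn.

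1. In the current tableau, take the submatrix formed by the columns of the group and by the original rows that have not been pivoted on. Find a maximal block of it by Lemma 4.2.
2. Compress the tableau obtained by pivoting on this block, using (2.1) for the products.

**Lemma 4.3.** *On a $D$-lean matrix, both routines are correct w.h.p., and COMPRESS uses $O(L)$ rounds.*

*Proof.* To group the rows, we multiply $A$ by two Gaussian vectors supported on $J'$. Almost surely, two rows are parallel on $J'$ if and only if their pairs of outputs are parallel. Sorting the ratios gives the groups and the multipliers. Columns are grouped in the same way.

Fix two rows $a$ and $a'$. The multiplier $\alpha$ that relates them is either 1 or a ratio of corresponding entries, so it has at most $m+1$ possible values. Let $p$ be the probability with which columns enter $J'$. If $a-\alpha a'$ has $w$ nonzeros, it vanishes on $J'$ with probability at most $e^{-pw}$. By a union bound, every row of $S_1$ has $O(L/p)$ nonzeros w.h.p. If $p=1$, then $S_1=0$. In either case $S_1$ has $O(DkLq)$ nonzeros, so at least half of its columns have at most $h$.

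The same argument shows that every column of $S_2$ has at most $h$ nonzeros. Each round therefore represents at least half of the remaining columns.

Since $r>Dk^2$, w.h.p. $|J|+|J'|+1=O(r/(Dk))$. The set $J'$ separates $R$ and the set $J$ separates $C$. Leanness gives $\operatorname{rank}A[R,C]=O(r/k)$, as step 4 requires. Identity (4.1) holds because the block is maximal.

Once ELIMINATE has processed a group, the remaining columns of that group vanish on the unpivoted rows. Later pivots preserve this. The final Schur complement is zero, so the accumulated block is maximal. □

**Theorem 4.4.** *There is a $\tau=D^2k^{O(1)}$ for which the following hold w.h.p. for every $D$-lean matrix of size $s\le m$.*

1. *COMPRESS uses $Dk^{O(1)}$ products and $s\tau$ other operations, and returns a formula of length $sDk^{O(1)}$.*
2. *Given this formula, $s\tau$ operations suffice to find a maximal block. They also suffice to compress any specified minor or its transpose.*

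*Proof.* When COMPRESS runs on a matrix with smaller dimension $r$, it performs $O(Dk^2)$ products itself. It calls COMPRESS on $O(L^3)$ submatrices with smaller dimension $O(r/k)$, counting the calls made by Lemma 4.2. Its calls to ELIMINATE work on formulas and need no products with the input.

This recursion has depth $O(\sqrt{L/\log L})$, so it has $k^{O(1)}$ nodes. It therefore uses $Dk^{O(1)}$ products. The inverse in (4.1) is a submatrix of a compressed or explicit tableau of size $O(r/k)$. The same count thus bounds the length of the output by $sDk^{O(1)}$, and it bounds the work done outside ELIMINATE by the same quantity.

At depth $i\ge1$, the recursion calls ELIMINATE $L^{O(i)}$ times, on matrices of size at most $s(c/k)^i$ for a constant $c$. These sizes sum to $L^{O(1)}s/k$.

Now consider ELIMINATE on a matrix of size $s$. It performs $k$ compressions of size $s$, and $O(kL^2)$ compressions and eliminations of size $O(s/k)$. Each product costs $sDk^{O(1)}$. Apart from nested eliminations, its work is therefore $sD^2k^{O(1)}$. The nested eliminations, including those inside the compressions, have sizes $O(s/k)$ and total size $L^{O(1)}s$. Lemma 2.1 bounds the cost of ELIMINATE by $sD^2k^{O(1)}$. The bound for COMPRESS follows.

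To compress a minor, compress and eliminate the block that leads to its tableau. Then use (2.1) for the products that COMPRESS requires. □

The theorem extends the construction of maximum-weight bases in [8] to all lean matrices.

**Corollary 4.5.** *Let $A$ be $D$-lean and of size $m$, and let the columns of $[I\;A]$ have arbitrary weights. W.h.p. we can find the rank of $A$ and a maximum-weight basis with $Dk^{O(1)}$ products and $mD^2k^{O(1)}$ other operations.*

*Proof.* A maximal block gives the rank. For the basis, split $E$ into a heavy half and a light half. Pivot on a maximal block of the submatrix formed by the light rows and the heavy columns. The heavy basis elements now span the heavy half.

The heavy rows and columns of the new tableau represent the restriction to the heavy half. The light rows and columns represent the contraction of that half. The greedy algorithm returns the union of its results on these two minors. We recurse on both, to depth $O(L)$. □

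## 5. The Singular Values of a Random Tableau

This section shows that a random basis needs few augmenting columns, and explains how to find them. Its results hold for all matrices.

**Lemma 5.1.** *Let $A$ have size $s\le m$ and let $B\sim\mu_A$. Then w.h.p.*
$$d(A_B/k)\le s/k+O(L)\qquad\text{and}\qquad\|A_B\|\le m^{O(1)}.$$

*Proof.* For $x>0$, the Cauchy–Binet formula gives
$$\det K(A_B/x)=\sum_{B'}x^{-|B\triangle B'|}\,\frac{\mu_A(B')}{\mu_A(B)}.$$
We take the expectation and sum over $B$ first. This gives
$$\mathbb E\det K(A_B/x)\le(1+1/x)^s\le e^{s/x}.$$
By Markov's inequality, $\log\det K(A_B/x)\le s/x+O(L)$ w.h.p. The first claim follows with $x=k$, because $y/(1+y)\le\log(1+y)$. The second follows with $x=s$. □

The next lemma is the repeated-halving method of Cohen et al. [10], stated in the form that we need.

**Lemma 5.2.** *Let $d\ge\max(1,d(A))$ be given. W.h.p. we can compute admissible probabilities for $A$ with sum $O(dL^2)$. The computation constructs approximate inverses for $O(L^2)$ scaled column submatrices $\tilde A$, each with $O(dL^2)$ columns and with $K(\tilde A)\preceq2K(A)$. It also uses $O(L^3)$ vector operations, products with $A$, and applications of these inverses.*

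*Proof.* Let $N_0$ be the set of all columns, and let $N_i$ keep each member of $N_{i-1}$ independently with probability $1/2$. W.h.p. $N_h$ is empty for a fixed $h=O(L)$. Write $A_i=A[\cdot,N_i]$ and $K_i=K(A_i)$, and let
$$\xi_i=\sum_{j\in N_{i-1}}\min\bigl(1,a_j^TK_i^{-1}a_j\bigr).$$

Let $x_j$ be the value of $a_j^TK_i^{-1}a_j$ when column $j$ is left out of $N_i$. Given $N_{i-1}$, it is independent of whether $j\in N_i$. The $j$th term of $\xi_i$ is at most $2x_j/(1+x_j)$. By the Sherman–Morrison formula,
$$\sum_{j\in N_i}\frac{x_j}{1+x_j}=d(A_i)\le d.$$
Hence $\mathbb E\,\xi_i\le4d$. With probability at least $1/2$, all the $\xi_i$ are at most $8hd$.

We work from $i=h$ down to $i=1$. Given admissible probabilities for $A_i$, draw a sample and construct an approximate inverse $X$ for it. By Lemma 2.4, $X$ is within a factor of 4 of $K_i^{-1}$. Therefore $\|[I\;A_i]^TXa_j\|^2$ is within a factor of 16 of $a_j^TK_i^{-1}a_j$. Inner products with $O(L)$ Gaussian vectors estimate all these norms to within a constant factor.

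Since $K_i\preceq K_{i-1}$, constant multiples of the estimates bound the leverages in $A_{i-1}$ from above. They yield admissible probabilities for $A_{i-1}$ with sum $O(\theta\xi_i)$.

If a sum exceeds a suitable constant times $dL^2$, we start again with new sets $N_i$. W.h.p. one of $O(L)$ attempts succeeds. □

## 6. Augmented Random Bases

This section constructs the preconditioner. We use a second pair of mutually recursive routines. PRECONDITION returns an approximate inverse for a lean matrix $A$. DRAW, which Section 7 describes, returns a basis distributed approximately as $\mu_A$.

On matrices of size at most $k^2$, both routines use dense linear algebra. DRAW then decides the elements one at a time according to their conditional probabilities. Every matrix passed to a recursive call is a minor of $A$ or of $A^T$, and we compress it first by Theorem 4.4.

In Vaidya's method, an augmented tree is reduced to a small system by eliminating vertices of degree 1 and 2. The next lemma replaces that step.

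**Lemma 6.1.** *Let $\tilde A$ have $q$ columns and norm $m^{O(1)}$. W.h.p. we can construct an approximate inverse for $\tilde A$ with $O(L^2)$ calls to PRECONDITION on matrices of size $O(qL^2)$, and $O(L^3)$ vector operations, products, and applications of the results. Applying the approximate inverse takes $O(L)$ products with $\tilde A$ and $O(L)$ applications of one of these results.*

*Proof.* The matrix $\tilde A^T$ has $q$ rows, so $d(\tilde A^T)\le q$. Apply Lemma 5.2 to it, draw a sample, and precondition the sample. This gives an operator within a factor of 4 of $K(\tilde A^T)^{-1}$.

Choose $\epsilon=m^{-O(1)}$ with $\epsilon\le1/(2\|K(\tilde A)\|)$. By Lemma 2.3, $O(L)$ iterations give an operator $Y$ within a factor of $1\pm\epsilon$ of $K(\tilde A^T)^{-1}$. The Woodbury identity states that
$$K(\tilde A)^{-1}=I-\tilde A\,K(\tilde A^T)^{-1}\tilde A^T,$$
and the subtracted term lies between $0$ and $I$. Hence the difference between $I-\tilde AY\tilde A^T$ and $K(\tilde A)^{-1}$ lies between $-\epsilon I$ and $\epsilon I$. Finally, $\epsilon I\preceq\frac12K(\tilde A)^{-1}$. □

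**Algorithm 3: PRECONDITION,** for a matrix $A$ of size $s>k^2$.

1. Draw a basis $B$ and compress the tableau $A_B$.
2. Compute admissible probabilities for $A_B/k$ by Lemma 5.2, with $d=O(s/k)$. Use Lemma 6.1 for the approximate inverses that it requires.
3. Draw a sample $\tilde A$ of $A_B/k$, and construct an approximate inverse for it by Lemma 6.1.
4. Let $X$ consist of $O(k)$ Chebyshev iterations for $K(A_B)$, preconditioned by the operator of step 3. Return $U_B^{-T}XU_B^{-1}$.

The matrix $K(\tilde A)=I+\tilde A\tilde A^T$ is the augmented basis. The identity represents $B$, and $\tilde A$ holds the added columns.

**Lemma 6.2.** *Algorithm 3 returns an approximate inverse for $A$ w.h.p. Apart from the call to DRAW, it makes $O(L^4)$ recursive calls of size $O(L^4s/k)$. Applying its output costs $s\tau k^{O(1)}$ operations.*

*Proof.* Lemma 5.1 justifies the value of $d$. It also supplies the norm bound for Lemma 6.1, since every sample satisfies $K(\tilde A)\preceq2K(A_B)$. The samples have $O(L^2s/k)$ columns, which gives the number and the sizes of the calls.

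We have
$$K(A_B/k)\preceq K(A_B)\preceq k^2K(A_B/k).$$
By Lemma 2.4, the operator of step 3 preconditions $K(A_B)$ with condition number $O(k^2)$. By Lemma 2.3, $X$ is an approximate inverse for $A_B$. The output is correct because $K(A)=U_BK(A_B)U_B^T$. The matrix $U_B^{-1}$ consists of columns of $[I\;A_B]$, so we can multiply by it.

One application of the output takes $O(kL)$ products of size at most $s$ and $O(kL)$ applications of size $O(L^4s/k)$. Lemma 2.1 gives the cost. □

## 7. Drawing a Random Basis

This section describes DRAW. We first handle matrices with few rows, using the domain-sparsification chain. Anari, Liu, and Vuong [4] analyzed this chain for all strongly Rayleigh distributions. For volume distributions a short coupling argument suffices.

**Lemma 7.1.** *Let $A$ have at most $j$ rows. We can draw from $\mu_A$, to within total variation distance $m^{-c}$, with $O(L^2)$ calls to PRECONDITION and $O(L)$ calls to DRAW, all of size $O(jL^2)$. The other work is that of Lemma 5.2.*

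*Proof.* Compute admissible probabilities $p_e$ for the columns by Lemma 5.2 with $d=j$. Set $p_e=1$ for the rows. For a spanning set $Y\subseteq E$, let $\nu_Y$ be the volume distribution of the vectors $u_e/\sqrt{p_e}$ with $e\in Y$, where $u_e$ is column $e$ of $U$.

The chain starts at the basis formed by the rows. From a basis $S$, it draws a set $T$ that contains each $e$ independently with probability $p_e$, and moves to a basis drawn from $\nu_{S\cup T}$. Since $T$ contains all the rows, this is a call to DRAW on a scaled column submatrix of $A$.

Suppose that $S\sim\mu_A$. Given $S\cup T=Y$, the probability of $S$ is proportional to $\mu_A(S)/\prod_{e\in S}p_e$, which is $\nu_Y$. Hence $\mu_A$ is stationary.

Define the distance between two bases as $|S\setminus S'|$. Fix a set $T$ for which the conclusion of Lemma 2.4 holds. Let $Y\supseteq T$, and let $e\notin Y$ be a nonzero column. Then $p_e<1$, so $p_e\ge\theta\ell_e$. The probability that a basis from $\nu_{Y\cup\{e\}}$ contains $e$ is its leverage among the scaled vectors. This is at most $2\ell_e/p_e\le2/\theta$.

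Conditioned on not containing $e$, that basis has distribution $\nu_Y$. Conditioned on containing $e$, its other elements can be coupled to lie inside a basis from $\nu_Y$, by Lemma 2.5. Thus $\nu_Y$ and $\nu_{Y\cup\{e\}}$ have a coupling with expected distance at most $2/\theta$.

We pass from $S\cup T$ to $S'\cup T$ by adding or removing at most $2|S\setminus S'|$ elements. If two copies of the chain use the same $T$, their expected distance therefore shrinks by a factor of $4/\theta\le1/2$. After $O(L)$ steps the chain agrees with a stationary copy w.h.p. □

To *refresh* a subset $J$ of a basis $B$, we draw from the volume distribution of $A_B[J,\cdot]$ by Lemma 7.1, and replace $J$ by the result. This samples $\mu_A$ conditioned on containing $B\setminus J$.

**Algorithm 4: DRAW,** for a matrix $A$ of size $s>k^2$ with $n$ rows. Let $j=\lceil s/k\rceil$. If $n\le j$, use Lemma 7.1. Otherwise start from the basis formed by the rows.

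1. Divide this basis into groups $J_1,\dots,J_g$ of at most $j$ elements, with $g\le k$. Refresh the groups in turn.
2. Refresh a uniformly random $j$-element subset of the current basis. Do this $O(kL)$ times.

The first step removes the dependence on the starting basis, whose probability may be arbitrarily small. The idea of obtaining a warm start by replacing every element once comes from [3].

**Lemma 7.2.** *The output of Algorithm 4 is within total variation distance $m^{-c}$ of $\mu_A$.*

*Proof.* Suppose that step 1 replaces $J_i$ by $J_i'$, and let $Z_i=J_1'\cup\dots\cup J_i'$. For $S\sim\mu_A$, the probability of the $i$th replacement is
$$\Pr[J_i'\subseteq S\mid Z_{i-1}\cup J_{i+1}\cup\dots\cup J_g\subseteq S]\ \le\ \Pr[J_i'\subseteq S\mid Z_{i-1}\subseteq S].$$
The inequality follows from Lemma 2.5, since conditioning on a larger set gives a smaller subspace. The product of the right-hand sides is $\mu_A(Z_g)$.

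A basis has at most $g^n$ ordered partitions into $g$ sets. After step 1, the relative entropy with respect to $\mu_A$ is therefore at most $n\log g$.

An iteration of step 2 deletes $j$ random elements and then completes the basis. By Lemma 2.6, the deletion multiplies the relative entropy by at most $1-j/n\le1-1/k$. The completion does not increase it, and the iteration preserves $\mu_A$. After $O(kL)$ iterations, the claim follows from Pinsker's inequality. □

## 8. The Total Work

We now combine the four routines. We write $\|x\|_K=(x^TKx)^{1/2}$.

**Theorem 8.1.** *Let $A$ be a $D$-lean matrix of size $m$, with $D$ known, that is given by a routine for products. Let $K=W_1+AW_2A^T$, where $W_1$ and $W_2$ are nonnegative diagonal matrices. Let $\gamma=\exp\bigl(O(\sqrt{\log m\log\log m})\bigr)$.*

*With $D\gamma$ products and $D^2m\gamma$ other exact arithmetic operations, we can construct a solver that has the following property w.h.p. For every $b=Kx^*$ and every $0<\epsilon\le1/2$, it returns an $x$ with*
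$$\|x-x^*\|_K\le\epsilon\|x^*\|_K$$
*in $D^2m\gamma\log(1/\epsilon)$ operations. Within the cost of the construction, we can also draw from $\mu_A$ to within total variation distance $m^{-c}$, for any fixed $c$.*

*Proof.* We compress $A$ once. No further products with the input are needed.

Consider PRECONDITION or DRAW on a matrix of size $s$. We count the call to DRAW in step 1 of Algorithm 3 as part of PRECONDITION. By Lemmas 6.2 and 7.1, each routine makes $kL^{O(1)}$ recursive calls of size $L^{O(1)}s/k$. Its other work consists of $kL^{O(1)}$ compressions, products, vector operations, and applications of approximate inverses. By Theorem 4.4 and Lemma 6.2, each of these costs $s\tau k^{O(1)}$. Lemma 2.1 bounds the total by $mD^2k^{O(1)}$.

There are $m^{1+o(1)}$ calls to the four routines. Each uses fresh randomness and, given correct subroutines, errs by at most $m^{-c}$ in probability or in total variation. These errors add, so increasing $c$ gives the stated guarantees.

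It remains to handle the weights. If they are all positive, then
$$K=W_1^{1/2}K(\hat A)W_1^{1/2},\qquad\hat A=W_1^{-1/2}AW_2^{1/2},$$
and $\hat A$ is a minor of $A$. We precondition $\hat A$ and apply Lemma 2.3.

In general, write $K=UWU^T$, where $W$ has diagonal blocks $W_1$ and $W_2$. Delete the columns of $A$ that have weight zero. Let $Z$ be the set of rows of weight zero, and find a maximal block $A[R,C]$ of $A[Z,\cdot]$. The rows of $UW^{1/2}$ in $Z\setminus R$ are combinations of those in $R$. Since the system is consistent, we may drop these equations and set the corresponding unknowns to zero. This does not change the error measure.

Now pivot on $A[R,C]$. All the elements of the new basis $B$ have positive weight, and we delete the nonbasic elements of weight zero. The congruence by $U_B^{-1}$ reduces the system to the case of positive weights. □

**Corollary 8.2.** *Let $A$ have size $m$ and $z$ nonzeros. Suppose that one of the following holds:*

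1. *$A$ is totally unimodular.*
2. *$A$ has at most two nonzeros in every column, or at most two in every row.*
3. *For a fixed $t$, the matroid of $A$ or its dual has neither $U_{2,t}$ nor $M(K_t)$ as a minor.*

*Then for all nonnegative diagonal $W_1$ and $W_2$, a consistent system with matrix $K=W_1+AW_2A^T$ can be solved w.h.p. to relative error $\epsilon\le1/2$ in $\|\cdot\|_K$ with $(z+m)m^{o(1)}\log(1/\epsilon)$ exact arithmetic operations.*

*Proof.* A product costs $O(z+m)$. By Theorem 3.4 and Lemmas 3.2 and 3.3, $D$ is a constant in each case. □

## 9. Conclusions

This paper shows that Vaidya's method needs no graph. For every lean matrix, random bases can be drawn, augmented, and eliminated recursively in an almost-linear number of exact arithmetic operations. One algorithm covers the signed graphs of [8], graphs with arbitrary real gains, and all totally unimodular matrices.

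Two limitations remain. First, we have not analyzed rounding errors or bit complexity, and we have not implemented the algorithm. Its tests for zero and for parallel vectors rely on exact arithmetic.

Second, we have not proved that every integer matrix with bounded subdeterminants is lean. Lemma 3.2 covers those whose matroids exclude either a fixed clique or the dual of one, and Theorem 3.4 covers the subdeterminant bound 1. By Theorem 8.1, a bound of $D=m^{o(1)}$ in the remaining cases would extend the solver to all of them, with no change to the algorithm.

## References

[1] A. Ahmadinejad, A. Jambulapati, A. Saberi, and A. Sidford. Perron–Frobenius theory in nearly linear time: positive eigenvectors, M-matrices, graph kernels, and other applications. In *Proc. SODA*, 2019.

[2] E. Anand, J. van den Brand, and R. McCarty. The structural complexity of matrix-vector multiplication. arXiv:2502.21240, 2025.

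[3] N. Anari, K. Liu, S. Oveis Gharan, C. Vinzant, and T.-D. Vuong. Log-concave polynomials IV: approximate exchange, tight mixing times, and near-optimal sampling of forests. In *Proc. STOC*, 2021.

[4] N. Anari, Y. P. Liu, and T.-D. Vuong. Optimal sublinear sampling of spanning trees and determinantal point processes via average-case entropic independence. In *Proc. FOCS*, 2022. arXiv:2204.02570.

[5] O. Axelsson. *Iterative Solution Methods*. Cambridge University Press, 1994.

[6] R. R. Bitmead and B. D. O. Anderson. Asymptotically fast solution of Toeplitz and related systems of linear equations. *Linear Algebra and its Applications*, 34:103–116, 1980.

[7] A. Björklund and A. Lingas. Fast Boolean matrix multiplication for highly clustered data. In *Proc. WADS*, 2001.

[8] E. G. Boman, D. Chen, B. Hendrickson, and S. Toledo. Maximum-weight-basis preconditioners. *Numerical Linear Algebra with Applications*, 11:695–721, 2004.

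[9] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42:488–499, 1995.

[10] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In *Proc. ITCS*, 2015.

[11] M. Cryan, H. Guo, and G. Mousa. Modified log-Sobolev inequalities for strongly log-concave distributions. *Annals of Probability*, 49:506–525, 2021.

[12] S. I. Daitch and D. A. Spielman. Faster approximate lossy generalized flow via interior point algorithms. In *Proc. STOC*, 2008.

[13] J. Davies, M. Hatzel, K. Knauer, R. McCarty, and T. Ueckerdt. Girth in GF(q)-representable matroids. arXiv:2504.21797, 2025.

[14] M. Dereziński and A. Sidford. Approaching optimality for solving dense linear systems with low-rank structure. arXiv:2507.11724, 2025.

[15] M. Dinitz and G. Kortsarz. Matroid secretary for regular and decomposable matroids. *SIAM Journal on Computing*, 43:1807–1830, 2014.

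[16] J. Geelen and G. Whittle. Cliques in dense GF(q)-representable matroids. *Journal of Combinatorial Theory, Series B*, 87:264–269, 2003.

[17] A. Jambulapati and A. Sidford. Ultrasparse ultrasparsifiers and faster Laplacian system solvers. In *Proc. SODA*, 2021. arXiv:2011.08806.

[18] R. Kyng and P. Zhang. Hardness results for structured linear systems. In *Proc. FOCS*, 2017. arXiv:1705.02944.

[19] R. Lyons. Determinantal probability measures. *Publications Mathématiques de l'IHÉS*, 98:167–212, 2003.

[20] M. Morf. Doubling algorithms for Toeplitz and related equations. In *Proc. ICASSP*, 1980.

[21] P. D. Seymour. Decomposition of regular matroids. *Journal of Combinatorial Theory, Series B*, 28:305–359, 1980.

[22] D. A. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM Journal on Computing*, 40:1913–1926, 2011.

[23] D. A. Spielman and S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM Journal on Matrix Analysis and Applications*, 35:835–885, 2014.

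[24] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434, 2012.

[25] K. Truemper. A decomposition theory for matroids. V. Testing of matrix total unimodularity. *Journal of Combinatorial Theory, Series B*, 49:241–281, 1990.

[26] P. M. Vaidya. Solving linear equations with symmetric diagonally dominant matrices by constructing good preconditioners. Unpublished manuscript, 1991.
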